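# FDLearner: Exact Causal Discovery under Functional Dependencies and Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal explanations of data rest on a learned causal graph. Real tables make this graph hard to learn, because they omit confounders and contain functional dependencies (FDs). The XInsight framework of Ma et al. addresses both obstacles and proves that its skeleton is *harmonious*, that is, minimal among the skeletons that can represent the data. That theorem covers only FDs with one attribute on the left, does not identify the true skeleton, and gives no guarantee on orientation. We strengthen it in all three respects with FDLearner, which accepts any acyclic system of multi-attribute FDs. Suppose that the data contain only the independences entailed by the causal graph and the FDs. FDLearner then recovers the true skeleton, apart from redundant edges that no independence test can detect, and this skeleton is harmonious. Its orientation is sound and complete. It needs O(n^{2d+3}) independence tests when each non-derived attribute has at most d parents.

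## 1 Introduction

Explainable data analysis answers "why" questions by consulting a causal graph learned from a table. Constraint-based learners such as FCI [5, 6] tolerate latent confounders, but they require faithfulness, which FDs violate. Ma et al. [1] resolve the conflict with XLearner. It sets aside every attribute that is a function of another one, runs FCI on the remaining roots, and attaches each removed attribute by a single edge. Their main guarantee [1, Thm. 3.2] is that the resulting skeleton is harmonious when the roots are faithful. However, a harmonious skeleton need not be the causal one.

**Example 1.1.** Suppose that City → State → Smoking → LungCancer, where the first edge is an FD. XLearner returns State – City – Smoking – LungCancer. This skeleton is harmonious, but State, which actually drives smoking, has become a leaf. If State has m such effects, all m edges are misplaced.

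Even with the correct skeleton, the usual orientation rules are unsound.

**Example 1.2.** Suppose that City → State → Smoking → Asthma and City → Asthma. State and Asthma are independent given City, simply because City determines State. FCI's collider rule therefore declares that Smoking does not cause Asthma. In fact, independence tests cannot distinguish Smoking → Asthma from Smoking ↔ Asthma here, although the two graphs are not Markov equivalent.

Thus FDs change the notion of equivalence itself. This paper develops the required theory, including multi-attribute FDs such as (Origin, Destination) → Distance. Our contributions are as follows.

- **Skeleton.** We prove that the true skeleton is identifiable once its redundant edges are deleted, and that it is harmonious.
- **Equivalence.** We characterize the graphs that are indistinguishable under FDs and latent confounders.
- **Orientation.** We compute every identifiable edge mark and ancestral relation. The whole procedure takes polynomial time when the number of parents is bounded. The FDs may have any width and nesting depth.

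## 2 Preliminary

### 2.1 Data Model

**Attributes and FDs.** Let V be a set of n discrete attributes with joint distribution P. Some attributes are declared *derived*. A derived attribute f is a function of a nonempty set det(f) ⊆ V. The other attributes are *base* attributes. The *FD graph* has an edge g → f for each g ∈ det(f), and it is acyclic. As in [1], we read its edges as causal.

**Closure.** The closure cl(S) is the smallest superset of S that contains f whenever it contains det(f). A set is *closed* if it equals its closure. A *source path* of v is a directed path in the FD graph from a base attribute to v; it is trivial if v is base. Induction along the FD graph gives two facts.

- **(C1)** v ∉ cl(S) if and only if some source path of v avoids S. Such a path also avoids cl(S).
- **(C2)** Every node of cl(S ∪ {z}) ∖ cl(S) is reachable from z in the FD graph.

We successively discard from det(f) any g ∈ cl(det(f) ∖ {g}). This does not change cl.

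### 2.2 Causal Discovery with Latent Variables

**Notation and Terminology.** Graphs have edges → and ↔, with at most one edge per pair. We write pa(c) and adj(c) for parents and neighbors. An(S) is the set of ancestors of S, including S, and An(x,y) means An({x,y}). A graph is *ancestral* if an arrowhead at b on an edge between a and b implies b ∉ An(a). A set S is *ancestral* if An(S) = S.

Walks may repeat nodes. An interior occurrence of a node is a *collider* if both of its edges have an arrowhead there. A walk is *open given C* if its colliders lie in C and all other occurrences, including the endpoints, lie outside C. Two nodes outside C are m-separated by C exactly when no walk between them is open given C.

A *maximal ancestral graph* (MAG) is an ancestral graph in which every non-adjacent pair is m-separated by some set [4]. The *global Markov property* (GMP) holds if every m-separation between sets is a conditional independence of P.

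**Definition 2.1 (Harmonious Skeleton [1, 2]).** An undirected graph on V is *harmonious* if it is the skeleton of a MAG for which P satisfies GMP, and no graph on V with a proper subset of its edges has this property.

An ancestral graph is *compatible* if, for every derived f, the edges with an arrowhead at f are exactly g → f for g ∈ det(f). An edge with a derived endpoint is *FD-related*. In a compatible graph, all such edges are directed.

**Definition 2.2 (Model).** A compatible MAG is a *model* of P if P satisfies GMP for it and, for all distinct x, y and all S,

$$x \perp\!\!\!\perp y \mid S \iff \text{no walk between } x \text{ and } y \text{ is open given } \mathrm{cl}(S). \tag{1}$$

P is *FD-faithful* if it has a model.

Suppose that the data come from a causal DAG with latent variables in which each derived f has parent set det(f). The MAG of this DAG is compatible, and the right side of (1) is the D-separation criterion of Geiger, Verma and Pearl [3]. That criterion gives exactly the independences entailed by a DAG with deterministic nodes. Hence the true MAG is a model unless P has accidental independences. Without FDs, this is ordinary faithfulness.

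**Definition 2.3 (Reduced Model).** An edge u → c is *redundant* if u ∈ cl(pa(c) ∖ {u}). A model without redundant edges is *reduced*. We write 𝓔 for the set of reduced models of P.

**Proposition 2.1.** Deleting a redundant edge from a model yields a model, and it preserves the descendants of every base attribute.

Redundant edges are therefore undetectable. Deleting them one at a time from the true MAG gives a member of 𝓔, so 𝓔 is our target.

## 3 FDLearner

FDLearner (Alg. 1) has three stages, which find the skeleton, the arrowheads and the tails. Table 1 compares it with earlier algorithms. All proofs are in the Supplementary Material.

**Theorem 3.1 (Main Theorem).** Let P be FD-faithful. Let d ≥ 1 bound the number of parents of every base attribute in some member of 𝓔; the choice d = n is always valid. Given the FDs, d and an independence oracle, FDLearner uses O(n^{2d+3}) tests and n^{2d+O(1)} time, and the following hold.

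1. All members of 𝓔 have the returned skeleton, and this skeleton is harmonious.
2. A tail or arrowhead is returned if and only if all members of 𝓔 have it.
3. In further polynomial time and without further tests, one can construct a member of 𝓔 and decide, for all a and y, whether a is an ancestor of y in all, some or none of the members.

**Table 1.** Guarantees of causal discovery algorithms.

| Algorithm | Latent confounders | Deterministic relations | Guarantee |
|---|---|---|---|
| FCI [6], FCI+ [7] | yes | no | true skeleton, complete orientation |
| REAL [2] | no | yes | a harmonious skeleton |
| DGES [8] | no | yes | partial identification of a DAG |
| XLearner [1] | yes | single-attribute FDs | a harmonious skeleton |
| FDLearner | yes | multi-attribute FDs | true reduced skeleton (harmonious), complete orientation |

**Algorithm 1: FDLearner.** The subroutines are defined in Secs. 3.1 and 3.2.

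*Stage 1: skeleton.*

1. For every base c, every u ≠ c and every Z with |Z| ≤ d, call Try(u, c, Z).
2. Repeat n times: for all distinct base x, y and every T with |T| ≤ 2d, call Try(x, y, hull(T ∪ {x,y}) ∖ {x,y}).
3. Join two base attributes if they have no record. Add the edges of the FD graph.
4. For derived f and base c, add f → c if (f,c) has no record and f ∈ Z_gc for some g ∈ det(f).

*Stage 2: arrowheads.*

5. Compute the sets W_uc and the preorder ≼.
6. For each derived f in turn, split its class R into R ∖ D(f), {f}, D(f) ∖ {f}.
7. While some class R has a splitter, take its earliest splitter a in a topological order of the FD graph, and split R into R ∩ adj(a), R ∖ adj(a).

*Stage 3: tails and output.*

8. On each edge a – b, mark the end a with an arrowhead if a ⋠ b, with a tail if a ∈ K({b}), and with a circle otherwise.

**Comparison with XLearner.** XLearner assumes faithfulness only on the roots, and in Example 1.1 the roots cannot reveal whether City or State is the parent. Its guarantee remains available within our framework. By [1, Thm. 3.1], if a non-constant sink z of the FD graph is a function of one attribute x, then adding x – z to a harmonious skeleton on the other attributes gives a harmonious skeleton. One may thus remove any number of such sinks, assume FD-faithfulness only for the rest, and apply Theorem 3.1 there. Removing all of them recovers [1, Thm. 3.2].

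### 3.1 Skeleton Learning (lines 1–4 of Alg. 1)

For base c and u ≠ c, a *separator* of (u,c) is a set Z with u, c ∉ cl(Z) and u ⫫ c | Z.

Try(u, c, Z) acts only if the pair has no record and Z is a separator. It deletes single elements of Z for as long as a separator remains, and stores the result as the *record* Z_uc. Pairs of base attributes are unordered.

The set hull(T) is the smallest superset of T that contains det(f) for each of its derived members f, and Z_ab for each recorded pair of its base members. This adapts the hierarchy construction of FCI+ [7].

**Theorem 3.2.** Stage 1 returns the skeleton and the directions of the FD-related edges of every member of 𝓔.

**Theorem 3.3.** The skeleton of a reduced model is harmonious.

**Example 3.1.** In Example 1.1, {City} is not a separator of (State, Smoking), because its closure contains State. The record of (City, Smoking) is {State}, so line 4 adds State → Smoking.

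### 3.2 Orientation (lines 5–8 of Alg. 1)

Under FDs, the role of the neighborhood of c is played by its closure

$$N[c] = \mathrm{cl}(\mathrm{adj}(c)\cup\{c\}).$$

A base attribute lies in N[c] only if it is c or a neighbor of c.

**Definition 3.1 (Discriminated Collider).** A walk (q₀, …, q_k, b, c) with k ≥ 0 is *discriminating* if b and c are base, q₀ ∉ N[c], and q₁, …, q_k are colliders and parents of c. If b is also a collider, we call (q_k, b, c) a *discriminated collider*.

**Theorem 3.4 (Equivalence).** Let M ∈ 𝓔, and let G be a compatible graph with the same skeleton and FD-related edges. Then G ∈ 𝓔 if and only if every discriminated collider of either graph is a collider of the other.

In Example 1.2 we have State ∈ N[Asthma], so the triple (State, Smoking, Asthma) is not discriminating.

**Arrowheads.** For every record, let

$$W_{uc}=\{w : u \perp\!\!\!\perp c \mid Z_{uc}\cup\{w\}\}.$$

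This set contains u, c and cl(Z_uc). Initially, a ≼ b means that every such set containing b also contains a.

We write a ∼ b if a ≼ b ≼ a, and a ≺ b if a ≼ b but b ⋠ a. The *classes* are those of ∼. *Splitting* a class into a list of parts deletes a ≼ b whenever a lies in a later part than b. The result is again a preorder. Alg. 1 uses two kinds of split.

- For derived f in a class R, D(f) is the set of endpoints of walks f = v₀, …, v_m in R (m ≥ 0) of the following kind. Each step is either an FD-related edge v_i → v_{i+1}, or an edge between base attributes with v_{i−1} ∉ N[v_{i+1}].
- A node a is a *splitter* of R if r ⋠ a for r ∈ R, and a is adjacent to some but not all members of R.

**Proposition 3.1.** After Stage 2:

- **(P0)** If G ∈ 𝓔 and a ∈ An_G(b), then a ≼ b.
- **(P1)** Each derived attribute is alone in its class.
- **(P2)** If b ∼ b′ and b ⋠ a, then a is adjacent to both or neither of b and b′.
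- **(P3)** Each class induces a chordal subgraph of the skeleton.

**Tails.** For base b and c, call b → c *forced* if the skeleton has a walk q₀, …, q_m = b with m ≥ 1 such that:

- q₀ ∉ N[c], and q₁, …, q_m are base neighbors of c with q_i ≼ c;
- q₁ ⋠ q₀, and for 1 ≤ i < m both q_i ⋠ q_{i−1} and q_i ⋠ q_{i+1}.

A walk of base attributes is *straight* if, for each interior v_i, the nodes v_{i−1} and v_{i+1} are distinct and non-adjacent, and v_i ≼ v_{i−1} or v_i ≼ v_{i+1}.

Let K(Y) be the smallest superset of Y that obeys two rules.

- **(K1)** If it contains c and b → c is FD-related or forced, it contains b.
- **(K2)** If it contains both ends of a straight walk, it contains the whole walk.

**Theorem 3.5 (Completeness).**

1. A node a is an ancestor of y in some member of 𝓔 if and only if the skeleton has a path from a to y that is non-decreasing in ≼.
2. For every Y, we have K(Y) ⊆ An_G(Y) for all G ∈ 𝓔, with equality for some G ∈ 𝓔.

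**Example 3.2.** FDLearner orients the whole chain in Example 1.1. In Example 1.2 it returns City → State → Smoking and City ∘→ Asthma ←∘ Smoking.

## 4 Discussion

**Scope of the Assumption.** FD-faithfulness attributes all determinism to the declared FDs. Invertible identities, such as Profit = Revenue − Cost, generally violate it. We do not treat them, nor selection bias.

**Redundant Edges.** By Proposition 2.1, our conclusions about the descendants of a base attribute hold for all models. A derived attribute may have additional effects through redundant edges, which independence tests cannot exclude.

**Finite Samples.** Our guarantees, like the theorem of [1], assume correct test outcomes. We make no empirical claims.

## 5 Related Work

**Deterministic Relations.** Luo [9], Glymour [10], Lemeire et al. [11], Mabrouk et al. [12], Ding et al. [2] and Li et al. [8] learn structure under determinism without latent confounders. Ignoring tests whose conditioning set determines a tested variable is an idea from this literature. Yang et al. [13] allow latent confounders in linear models. Chen and Darwiche [14] exploit FDs to identify effects in a known graph. To our knowledge, no earlier nonparametric algorithm is complete under both FDs and latent confounders.

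**Markov Equivalence.** Theorem 3.4 extends to FDs the criteria based on minimal collider paths [15] and discriminating paths [16, 17]. Its node-removal step is related to the removable variables of [21]. Background knowledge [22] only restricts a Markov equivalence class, whereas 𝓔 can meet several such classes.

**Complete Orientation.** Zhang [6] proved completeness in the faithful case. We borrow his use of chordal components, and (K1)–(K2) play the role of his tail rules. Inferring non-ancestry from a variable that destroys an independence goes back at least to [19], and it is central to the induced arrowheads of Meek and Sadeghi [18]. Shiragur et al. [20] use it to build ancestral sets in DAGs.

## 6 Conclusion

Under FD-faithfulness, a harmonious skeleton can be chosen to be the causal one, for FDs of any width and in the presence of latent confounders. FDLearner finds this skeleton together with all identifiable orientations.

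## References

[1] P. Ma, R. Ding, S. Wang, S. Han, D. Zhang. XInsight: eXplainable data analysis through the lens of causality. *Proc. ACM Manag. Data* 1(2), 2023. arXiv:2207.12718.

[2] R. Ding, Y. Liu, J. Tian, Z. Fu, S. Han, D. Zhang. Reliable and efficient anytime skeleton learning. *AAAI*, 2020.

[3] D. Geiger, T. Verma, J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 1990.

[4] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Ann. Statist.* 30, 2002.

[5] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[6] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.* 172, 2008.

[7] T. Claassen, J. Mooij, T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

[8] L. Li et al. On causal discovery in the presence of deterministic relations. *NeurIPS*, 2024.

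[9] W. Luo. Learning Bayesian networks in semi-deterministic systems. *Canadian AI*, 2006.

[10] C. Glymour. Learning the structure of deterministic systems. In *Causal Learning: Psychology, Philosophy, and Computation*, 2007.

[11] J. Lemeire et al. Conservative independence-based causal structure learning in absence of adjacency faithfulness. *Int. J. Approx. Reason.* 53, 2012.

[12] A. Mabrouk et al. An efficient Bayesian network structure learning algorithm in the presence of deterministic relations. *ECAI*, 2014.

[13] Y. Yang, M. Nafea, A. Ghassami, N. Kiyavash. Causal discovery in linear structural causal models with deterministic relations. *CLeaR*, 2022.

[14] Y. Chen, A. Darwiche. Identifying causal effects under functional dependencies. arXiv:2403.04919, 2024.

[15] H. Zhao, Z. Zheng, B. Liu. On the Markov equivalence of maximal ancestral graphs. *Sci. China Ser. A* 48, 2005.

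[16] R. A. Ali, T. Richardson, P. Spirtes. Markov equivalence for ancestral graphs. *Ann. Statist.* 37, 2009.

[17] M. Wienöbst, M. Bannach, M. Liśkiewicz. A new constructive criterion for Markov equivalence of MAGs. *UAI*, 2022.

[18] C. Meek, K. Sadeghi. Characterizing and identifying separable graphical models. arXiv:2607.01057, 2026.

[19] T. Claassen, T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

[20] K. Shiragur, J. Zhang, C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

[21] S. Akbari, E. Mokhtarian, A. Ghassami, N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

[22] A. Venkateswaran, E. Perković. Towards complete causal explanation with expert knowledge. arXiv:2407.07338, 2024.

[23] R. Tarjan, M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.* 13, 1984.

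## 7 Supplementary Material

### 7.1 Basic Lemmas

**Lemma 7.1.** In every ancestral graph:

- (a) Each node of a walk is an ancestor of a collider or an endpoint.
- (b) Let x, y ∉ C. If a walk between them has its non-colliders outside C and its colliders in An(C ∪ {x,y}), then some walk between them is open given C.
- (c) A proper ancestor of c that is not a parent is m-separated from c by pa(c). In a MAG, non-adjacent x and y are m-separated by An(x,y) ∖ {x,y}.

In every compatible graph:

- (d) A walk that is open given cl(S) is open given S.
- (e) A proper ancestor of c lies in N[c] if and only if it lies in cl(pa(c)).
- (f) An edge u → c is non-redundant if and only if u has a source path whose other nodes lie outside N[c]. We call this path a *witness* of the edge.

*Proof.* (a) Follow directed edges along the walk.

(b) Take a collider outside C and a shortest directed path from it to C ∪ {x,y}. If the path ends in C, insert it and its reverse. If it ends in x or y, use it in place of the part of the walk leading to that endpoint. Either step decreases the number of colliders outside C.

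(c) In the first case, (a) places an open walk inside An(c). The node next to c is then a parent and not a collider, which is impossible. In the second case, (a) shows that a shortest open walk has only colliders in its interior, all in An(x,y). By (b), no set would m-separate x and y.

(d) A collider in cl(S) ∖ S is derived. Its neighbors on the walk belong to its determinant, so they lie in cl(S) without being colliders. Hence no such collider exists.

(e) The source paths of a proper ancestor of c consist of proper ancestors of c. Such a node is adjacent to c only if it is a parent. Apply (C1).

(f) By (C1), the edge is non-redundant exactly when some source path of u avoids pa(c) ∖ {u}. Apply (C1) and (e) to the proper prefixes of this path. ∎

**Lemma 7.2.** In a compatible graph, let C be closed, c base and u ∈ cl(pa(c)). Suppose that a walk uses an imaginary edge u → c and is open given C. This use can be replaced by real edges, preserving openness and the endpoints and inserting only ancestors of u in the FD graph.

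*Proof.* If u ∈ pa(c), the edge is real. Otherwise u is derived and det(u) ⊆ cl(pa(c)).

If the walk reads g → u → c, replace this segment by g → c. If not, u is an endpoint or has a tail on its other edge. Since u ∉ C, some g ∈ det(u) lies outside C, and we replace u → c by u ← g → c.

In both cases the walk stays open. Repeat with g. The process ends because the FD graph is acyclic. ∎

**Lemma 7.3.** Let G be a model, and let G′ be compatible with the same adjacencies between base attributes. Suppose that, for each closed C, the same pairs are joined by open walks in both graphs. Then G′ is a model.

*Proof.* Eqn. (1) transfers directly.

For maximality, take a non-adjacent pair of G′. If both nodes are base, some S m-separates them in G. By Lemma 7.1(d), cl(S) does so too, and hence also in G′. Otherwise the pair is (f,w) with f derived. If f ∈ An(w), use pa(w). If not, use det(f): an open walk would lie in An(f,w), so the node next to f would be a parent of f and not a collider.

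For GMP, let S m-separate A and B in G′. Then cl(S) m-separates A ∖ cl(S) and B ∖ cl(S) in G′, and hence in G. So these sets are independent given cl(S). Since cl(S) is a function of S, we obtain A ⫫ B | S. ∎

### 7.2 Proof of Proposition 2.1

Let u → c be redundant. Then u is derived, and c is base because determinants have been pruned. Lemma 7.2 converts open walks of the old graph into open walks of the new one, and the converse is immediate. So Lemma 7.3 applies.

A directed path from a base attribute through u → c contains a source path of u. By (C1), this source path meets pa(c) ∖ {u}, so the deleted edge can be bypassed. ∎

### 7.3 Proof of Theorem 3.2

Fix M ∈ 𝓔 in which base attributes have at most d parents.

**Lemma 7.4.** Every record satisfies Z_uc ⊆ An_M(u,c).

*Proof.* Otherwise, let z be the topologically last element of Z_uc ∖ An(u,c), and put Z′ = Z_uc ∖ {z}. Then z ∉ An(Z′ ∪ {u,c}). Since z could not be deleted, some walk between u and c is open given cl(Z′). By Lemma 7.1(a,d), it contains no descendant of z. By (C2), it is open given cl(Z_uc), a contradiction. ∎

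**Lemma 7.5.** Two base attributes receive a record if and only if they are non-adjacent in M. Moreover, (u,c) receives a record whenever c is base and u ∈ An_M(c) ∖ N[c].

*Proof.* Adjacent nodes have no separator. For the last claim, line 1 tries pa(c), which is a separator by Lemma 7.1(c,d).

We show by induction that a non-adjacent base pair x, y has a record after pass |An(x,y)| of line 2. We may assume that neither is an ancestor of the other, so neither has a child in An(x,y). Every other non-adjacent base pair in An(x,y) has fewer ancestors and thus already has a record.

Take T = pa(x) ∪ pa(y), Z = hull(T ∪ {x,y}) ∖ {x,y} and C = cl(Z). By Lemma 7.4, Z ⊆ An(x,y). Suppose that Z is not a separator. Let ω be a shortest walk between x and y that is open given C.

The walk ω lies in An(x,y), and its colliders lie in Z. They are base, because the determinant of a derived member of Z lies in Z. The first edge of ω goes neither to a child of x nor to a parent, so it is x ↔ s for some s. Likewise the last edge is bidirected. Hence ω has a collider. Its first collider is a descendant of s and so lies outside An(x). Similarly, its last collider lies outside An(y).

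Choose a smallest nonempty subsequence v₁, …, v_m of the colliders such that, with v₀ = x and v_{m+1} = y:

- (i) every collider of ω between v_i and v_{i+1} lies in An(v_i, v_{i+1});
- (ii) v₁ ∉ An(x) and v_m ∉ An(y).

The full sequence of colliders qualifies. Suppose that some v_i with 1 ≤ i ≤ m is an ancestor of v_{i−1} or v_{i+1}. By (ii), that neighbor is not x or y. Deleting v_i then preserves (i) and (ii), contrary to minimality. Thus consecutive v_i are distinct, and neither is an ancestor of the other.

If v_i and v_{i+1} were non-adjacent, they would have a record Z′. This record lies in the hull, and by Lemma 7.4 it contains neither x nor y. Hence cl(Z′) ⊆ C. By (i), Lemma 7.1(b) applies to the part of ω between v_i and v_{i+1}. It gives a walk open given cl(Z′), which is impossible.

Therefore x ↔ v₁ ↔ ⋯ ↔ v_m ↔ y is a walk of M with all colliders in An(x,y). By Lemma 7.1(b), this contradicts maximality. ∎

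*Proof of the theorem.* Lemma 7.5 justifies line 3. We now check line 4.

Suppose that f → c in M, with f derived and c base. Then (f,c) has no record. Let g precede f on a witness of this edge. By Lemma 7.5, (g,c) has a record Z. The walk g → f → c forces f ∈ cl(Z). Since g ∉ cl(Z), we get f ∈ Z.

Conversely, suppose that line 4 adds f → c using g. Lemma 7.4 gives f ∈ An(g,c), and hence f ∈ An(c). As (f,c) has no record, Lemmas 7.5 and 7.1(e) give f ∈ cl(pa(c)).

If f ∉ pa(c), then g ∈ cl(pa(c)). A source path of g avoiding cl(Z_gc) then meets pa(c) at some p. The walk g ← ⋯ ← p → c is open given cl(Z_gc), a contradiction. So f ∈ pa(c).

Thus Stage 1 is correct for M. With d = n, the argument applies to every member of 𝓔, while the run depends only on P and the FDs. Hence all members share their skeleton and FD-related edges. ∎

### 7.4 Proof of Theorem 3.3

Let M ∈ 𝓔. Suppose that P satisfies GMP for a MAG H whose skeleton is contained in that of M and omits the edge u – w. If this edge is directed in M, name it u → w and let T be a witness. If it is bidirected, let T = {u}. No node of T is adjacent to w in H.

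We find t ∈ T and a set S, disjoint from T ∪ {w}, that m-separates t and w in H. If some t ∈ T lies in An_H(w), take S = pa_H(w). Otherwise, let t be the first node of T in a topological order of H, and take S = An_H(t,w) ∖ {t,w}. By Lemma 7.1(c) and GMP, t ⫫ w | S.

By (C1), T avoids cl(S). So does w, since either w is base or T followed by w is a source path. The walk in M from t along T to w has no collider, so it is open given cl(S). This contradicts (1). ∎

### 7.5 Proof of Proposition 3.1

**Lemma 7.6.** Each W_uc is ancestral in every G ∈ 𝓔.

*Proof.* Write Z = Z_uc. Let w ∉ W_uc and w → w′. Some walk ω between u and c is open given cl(Z ∪ {w}), and its colliders lie in Z ∪ {w}. Since Z is a separator, Lemma 7.1(b) gives w ∉ An(Z ∪ {u,c}).

Hence w′ ∉ An(Z ∪ {u,c,w}), and ω contains no descendant of w′. Replace each occurrence of w by w → w′ ← w. Since w ∉ cl(Z), (C2) shows that the new walk is open given cl(Z ∪ {w′}). Thus w′ ∉ W_uc. ∎

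**Lemma 7.7.** Let (a,b,c) be a discriminated collider of some G ∈ 𝓔. From line 5 onward, b ⋠ c. If a is base, then also b ⋠ a.

*Proof.* Let (q₀, …, q_k = a, b, c) be the discriminating walk. Take a source path of q₀ that avoids N[c]. Its first node has a record with c by Lemma 7.5. Let g be its last node with such a record, and put Z = Z_gc.

In the graph M of Sec. 7.3, the nodes after g are not ancestors of g. By Lemma 7.5, they are not ancestors of c either. So they lie outside Z by Lemma 7.4. As g ∉ cl(Z), the whole path g → ⋯ → q₀ avoids cl(Z).

Now work in G, and prepend this path to the discriminating walk. If q₀ is derived, its edge to the next node points away from q₀, so no collider is created. Each of q₁, …, q_k lies in cl(Z). Otherwise, walking to the first exception q_i and then along q_i → c would give a walk open given cl(Z).

We claim that the extended walk is open given cl(Z ∪ {b}). The node c is base and outside Z ∪ {b}, so it is outside this closure. The same holds for q₀ if it is base. If q₀ is derived, then q₀ → b when k = 0, and q₀ ∈ An(c) when k ≥ 1. In both cases no node of g → ⋯ → q₀ is a descendant of b, and (C2) proves the claim.

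Hence b ∉ W_gc. This set contains c, g and q₁, …, q_k, so it contains a if a is base. Later splits only delete relations. ∎

*Proof of the proposition.* (P0) holds initially by Lemma 7.6. A directed path between two members of a class stays in the class. So a split preserves (P0) if no G ∈ 𝓔 has a directed edge from a later part to an earlier one.

*Line 6.* It suffices to show that, in every G ∈ 𝓔, D(f) is the set of descendants of f in R.

Each walk defining D(f) is directed. Otherwise its first non-directed step would give a discriminated collider (v_{i−1}, v_i, v_{i+1}) with v_i ∼ v_{i+1}, contrary to Lemma 7.7.

Conversely, take a shortest directed path from f to a node of R. Suppose that it has a step between base attributes with v_{i−1} ∈ N[v_{i+1}]. Then v_{i−1} lies in cl(pa(v_{i+1})) but not in pa(v_{i+1}). A witness of v_{i−1} → v_i therefore meets pa(v_{i+1}) at some p ∉ N[v_i]. Now (p, v_{i+1}, v_i) is a discriminated collider, again contrary to Lemma 7.7.

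*Line 7.* The class R now consists of base attributes. Suppose that some G ∈ 𝓔 has c → b with b ∈ R ∩ adj(a) and c ∈ R ∖ adj(a). Since b ⋠ a, the triple (a,b,c) is a collider. Lemma 7.7 gives a ∈ N[c], so a is derived and a → b.

A witness of a → b meets adj(c) ∪ {c} at some p ≠ a, and p ∉ N[b]. Thus p is adjacent to c but not to b. Also b ⋠ p, because p ≼ a. So p is an earlier splitter of R, a contradiction.

Line 6 gives (P1), and the termination of line 7 gives (P2). By Lemma 7.7, a chordless cycle of length at least four inside a class has no collider in M. It would therefore be a directed cycle. This proves (P3). ∎

### 7.6 Proof of Theorem 3.4

Necessity follows from Lemma 7.7, (P0) and the agreement on FD-related edges.

For sufficiency, let G and G′ be compatible graphs with the same skeleton and FD-related edges. Assume that each discriminated collider of either is a collider of the other.

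A *collider walk* has only colliders in its interior; a single edge qualifies. A set is *rooted* if it contains a source path of each of its members.

**Lemma 7.8.** Let A, B and I be disjoint, with A and B rooted. If one of G and G′ has a collider walk from A to B with interior in I, then so does the other.

*Proof.* Take a shortest such walk q₀, …, q_{k+1}, say in G. It repeats no node. We show that each interior q_i is a collider in G′.

This is clear if both of its edges are FD-related. Otherwise q_i is base. After possibly reversing the walk, we may assume that c = q_{i+1} is base, and that either q_{i−1} is derived or c ∉ pa(q_{i−1}).

Let j ≤ i−1 be largest such that j = 0 or q_j ∉ pa(c). If q_j ∉ N[c], then (q_j, …, q_i, c) is discriminating and we are done. So suppose that q_j ∈ N[c].

- If j ≥ 1, then q_j ↔ q_{j+1}, so p = q_j is base and adjacent to c. The edge p – c has an arrowhead at p.
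- If j = 0, a source path of q₀ inside A contains a neighbor p of c.

In both cases p ∈ An(q_j), and the edge p – c yields a shorter walk from A to B. This is a collider walk unless c is interior and c → p. In that remaining situation c ∈ An(q_j), and each possibility is contradictory.

- If j < i−1, then q_{j+1} → c makes q_{j+1} an ancestor of q_j, despite the arrowhead at q_{j+1}.
- If j = i−1 and q_j is base, then p = q_{i−1}, contrary to the choice of c.
- If j = i−1 and q_j is derived, then q_j → q_i makes c an ancestor of q_i, despite the arrowhead at c. ∎

*Proof of the theorem.* Let C be closed, and suppose that G has a walk between distinct x and y that is open given C. We show that G′ has one. By symmetry and Lemmas 7.3 and 7.1(f), this proves the theorem.

**Step 1: the walk can be confined to U = An_{G′}(C ∪ {x,y}).** Fix a topological order of G′ that lists U first. Choose an open walk ω in G whose latest node v is as early as possible and, subject to this, occurs as few times as possible. Suppose that v ∉ U.

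Let V′ consist of v and all earlier nodes. In G′, every edge between v and V′ has an arrowhead at v. In G, v is an interior non-collider of ω. After possibly reversing ω, it has consecutive nodes a, v, c with v → c. If also v → a, we choose the direction so that c is not a proper ancestor of a. The edge v – c differs in the two graphs, so v and c are base.

If a = c, deleting the excursion c ← v → c leaves an open walk, contrary to the choice of ω. So a ≠ c.

Go backward from v past all colliders that are parents of c in G. This gives a segment (u, q₁, …, q_k, v, c) with k ≥ 0, in which each q_i is such a collider and u is not. We have c ∉ An_G(u). Indeed, either the node after u is a parent of c with an arrowhead on its edge to u, or v → u = a and the choice of direction applies.

We claim that u ∈ N[c]. Otherwise, apply Lemma 7.8 to the rooted sets A = V′ ∖ N[c] and {v}, with I = {q₁, …, q_k}. It gives a collider walk in G′ from A to v. Appending the edge v – c makes v a collider. Applying the lemma again gives a collider walk in G from A to c with interior in I ∪ {v} ⊆ pa_G(c). Its interior is nonempty, since A contains no neighbor of c. But its last interior node cannot be both a collider and a parent of c. This proves the claim.

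- *Suppose that u is base.* Then u is adjacent to c, with an arrowhead at c. Replace the segment by this edge. If the old mark at u was a tail, then u ∈ An(c) and the new mark is a tail. If an arrowhead becomes a tail, then u ∈ pa(c), so u was not a collider. The walk stays open.
- *Suppose that u is derived.* Its edge in the segment points away from u; for k = 0 this follows from the arrowhead at v in G′. Thus u ∈ An_G(c), and u ∈ cl(pa_G(c)) by Lemma 7.1(e). Replace the segment by an imaginary edge u → c and apply Lemma 7.2. All inserted nodes precede v.

In either case an occurrence of v disappears, a contradiction. Hence ω lies in U.

**Step 2: transfer to G′.** Link two nodes of U ∖ C if G′ has a collider walk between them with interior in C. Let A be the connected component of x under these links, and let B = U ∖ (C ∪ A). Both sets are rooted, because a source path that avoids C and ends in U stays in one component.

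If y ∈ B, then ω contains a collider walk from A to B with interior in C. This contradicts Lemma 7.8. Hence y ∈ A. Concatenating links gives a walk of G′ from x to y whose non-colliders avoid C and whose colliders lie in U. Lemma 7.1(b) completes the proof. ∎

### 7.7 Proof of Theorem 3.5

An ordering of a graph is *perfect* if the earlier neighbors of each node form a clique. In a chordal graph, any ordering of any clique extends to a perfect ordering that starts with it [23].

Choose a perfect ordering < of each class. Define G_< by orienting each edge a – b as follows:

- a → b if a ≺ b, or if a ∼ b and a < b;
- a ↔ b if a and b are incomparable under ≼.

**Lemma 7.9.** G_< ∈ 𝓔.

*Proof.* The graph is ancestral by construction. By (P0) and (P1), it has the correct FD-related edges. We apply Theorem 3.4 with any M ∈ 𝓔. By Lemma 7.7, the discriminated colliders of M are colliders of G_<.

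Let (a,b,c) be a discriminated collider of G_<. By (P0), it suffices to show that b ⋠ a and b ⋠ c.

If k ≥ 1, then a ↔ b and a → c. This excludes c → b, so b ↔ c, and both relations follow.

If k = 0, then a and c are non-adjacent. An arrowhead at b on an edge to r means that b ⋠ r, or that r ∼ b and r < b. If both a and c were in the class of b, perfection would make them adjacent. If exactly one were, (P2) would make them adjacent. So neither is. ∎

*Proof of part 1.* Necessity is (P0). Conversely, a non-decreasing path meets each class in one contiguous segment. Start the perfect ordering of that class at the first node of the segment. A shortest path within the class from this node to the last node of the segment has no collider, so it is directed in G_<. The edges between segments are also directed forward. Hence a is an ancestor of y in G_<. ∎

*Proof of part 2.* We first prove the inclusion, and then construct a graph that attains it.

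**Soundness.** Let G ∈ 𝓔. By Lemma 7.7, a straight walk has no collider in G. Its nodes are therefore ancestors of its ends.

For a forced edge, we show by induction that q_i → c for 1 ≤ i ≤ m. By (P0) and the induction hypothesis, (q₀, …, q_i, c) is discriminating. Since q_i ≼ c, the node q_i is not a collider on this walk. For i = 1, the arrowhead at q₁ gives q₁ → c. For i > 1, either q_i → c or q_i → q_{i−1} → c, and the latter also forces q_i → c.

Thus An_G(Y) obeys (K1) and (K2), so it contains K = K(Y).

**Choosing the ordering.** For a class R of base attributes, let Γ be the skeleton induced on R together with all base members of K. Complete those members of K to a clique.

We claim that Γ is chordal. By (P3), a chordless cycle of length at least four must meet K. It does so in one node or two consecutive nodes. The rest is a path of at least two nodes in R ∖ K. With its end neighbors in K, this path forms a straight walk, contrary to (K2).

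Take a perfect ordering of Γ that starts with the clique, ordered so that its restriction to R ∩ K is perfect for the skeleton. Restrict this ordering to R. Two neighbors in R ∩ K of a node in R ∖ K are adjacent in the skeleton, by (K2). So the restriction is perfect for the skeleton and lists R ∩ K first. It also satisfies:

**(O)** If a < b are adjacent in R ∖ K, then every base neighbor of b in K is adjacent to a.

**The construction.** Obtain G′ from G_< by changing each b → c with b ∉ K and c ∈ K into b ↔ c. Every changed edge has b ≺ c, because K comes first in each class. By (K1), none is FD-related.

The set K is ancestral in G′, and the directed edges of G′ are directed edges of G_<. Hence G′ is an ancestral graph. Every collider of G_< remains a collider.

By Theorem 3.4 and Lemma 7.9, it remains to exclude a discriminating walk (q₀, …, q_k = a, b, c) of G′ on which b is a collider in G′ but not in G_<. Such a node b lies outside K.

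*Case k = 0.* If the edge a – b was changed, then a is base and we may exchange a and c. So assume that b → c was changed, which gives c ∈ K and b ≺ c.

If b ⋠ a, then b → c is forced, so b ∈ K. Hence b ≼ a, and a is base, since a derived a would have a → b and a ≺ b.

If a ∈ K, then (a,b,c) is straight, so b ∈ K. If a ∉ K, the edge a – b is unchanged, so a ∼ b and a < b. Then (O) makes a adjacent to c. Each conclusion is a contradiction.

*Case k ≥ 1.* In G_< we have b → c or b → a → c, so b → c in either case. This edge was changed. Hence c ∈ K, and its parents q₁, …, q_k lie in K.

Put q_{k+1} = b. Then q₁ ↔ ⋯ ↔ q_{k+1} in G′. Any edge q ↔ r of G′ with q ∈ K satisfies q ⋠ r. So if q₁ ⋠ q₀, then b → c is forced and b ∈ K.

Otherwise q₀ ∼ q₁ and q₀ < q₁, so q₀ is a base member of K. By (P2), q₀ is adjacent to q₂. If k ≥ 2, the walk (q₀, q₂, …, b) shows that b → c is forced. If k = 1, the walk (q₀, b, c) is straight. Again b ∈ K, a contradiction.

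Therefore G′ ∈ 𝓔 and An_{G′}(Y) ⊆ K. Soundness gives equality. ∎

### 7.8 Proof of Theorem 3.1

Part 1 follows from Theorems 3.2 and 3.3. In an ancestral graph, an edge a – b has a tail at a exactly when a ∈ An(b). So parts 2 and 3 follow from Theorem 3.5 and Lemma 7.9.

Line 1 tries O(n^{d+2}) sets, and line 2 tries O(n^{2d+3}). Pruning costs O(n²) tests for each of O(n²) records. Line 5 uses O(n³) tests, and no later step uses any.

Each hull takes polynomial time, and there are fewer than n nontrivial splits. The sets D(f), the forced edges and the applications of (K2) are found by reachability over pairs of consecutive nodes. Perfect orderings are also computable in polynomial time [23]. The total running time is therefore n^{2d+O(1)}. ∎
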